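# Quotiented Codomains and Choice in DHOL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependently typed higher-order logic (DHOL) was recently extended with refinement and quotient types. Normalizing these types involves pulling quotients out of codomains, so that functions into a quotient must lift to its representatives. The strength of this choice principle was left open.

We determine its simply typed consequences over simply typed theories, using a version of the calculus with explicit well-formedness conditions. Lifting unary functions does not follow from the existence of systems of representatives, which answers a question of Rothgang and Rabe. Neither principle yields if-then-else. Lifting binary functions, in contrast, yields a choice function on the natural numbers. Our main theorem classifies the corresponding Henkin models over one base type: they are exactly the models of relational choice that are staged along a well-ordered chain of sets.

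Two sharp criteria follow. For one-sorted theories with finitely many finitary operations and relational axioms, binary lifting implies the axiom of choice iff HOL with choice proves the carrier finitely generated. For higher-order ZF with the usual operators, it implies the axiom of choice unless every set lies in a Grothendieck universe, and this exception is exact.

## 1 Introduction and Related Work

**Motivation.** Rothgang and Rabe [12] add refinement types $A|_p$ and quotient types $A/r$ to DHOL [13] and treat both as instances of subtyping. Their normalization procedure moves these constructors out of function types. For a quotiented codomain, their rules give the inclusion

$$(\Pi x{:}A.\,B)/\lambda f,g.\,\forall x{:}A.\ r\,(f\,x)\,(g\,x)\quad\prec:\quad\Pi x{:}A.\,B/r. \tag{QCod}$$

They postulate the converse as an axiom (∗∗) and relate it to two choice principles. The first, Repr, says that every quotient has a system of representatives. The second, $\mathrm{Lift}_1$, says that (QCod) is surjective up to equality. They observe that the second implies the first and leave the other direction open [12, Sect. 6].

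Normalization applies such a law repeatedly, also under binders. So we must consider the surjectivity of the $n$-fold version of (QCod), which we call $\mathrm{Lift}_n$. DHOL has no $\Sigma$-types, so several arguments cannot be merged into one.

These principles measure the least that an improvement of (QCod) to an equality must cost. This matters because neither DHOL nor the HOL to which it is translated assumes choice or description.

**Contribution.** We call a theory *simple* if it is a HOL theory with a constant of every base type. Our results concern simple theories, and DHOL without (∗∗) under the conventions of Sect. 2. Proofs may use arbitrary dependent function, refinement and quotient types.

- **One argument is weak.** Repr does not imply $\mathrm{Lift}_1$. But the two have the same simply typed consequences, and neither implies that if-then-else exists (Thms. 1–3).
- **Two arguments are strong.** For every $n\ge2$, the simply typed consequences of $\mathrm{Lift}_n$ are those of one HOL scheme, Sel. A fixed-point argument derives from it a choice function on the natural numbers (Thms. 1 and 4, Ex. 1).
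- **The models can be classified.** Over one base type, every model of Sel has a well-ordered chain of sets that determines which functions exist, at all types (Thm. 5). This is our main result.
- **The distance to full choice is exact.** For the algebraic theories of Sect. 7, $\mathrm{Lift}_2$ implies choice iff the carrier is finitely generated, provably in HOL with choice (Thm. 6). For the set theory of Sect. 8, $\mathrm{Lift}_2$ with the negation of choice is equiconsistent with choice plus Grothendieck's axiom of universes (Thm. 7).

**Related Work.** The closest construction is Park's model of *staged sets* [10], whose two-stage case was found independently by Höfer [8]. Elements appear at stages of a well-order, functions respect the stages from some point on, and one chooses an element of least stage. Park also interprets propositions as stages, and thereby validates global choice while refuting excluded middle. Sect. 5 is this construction carried out inside a Henkin model and with two truth values. In that setting, choosing at the least stage validates Sel, while description can fail. The new part is the converse: over one base type, Sel *forces* a model to be of this form.

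Andrews [1] proved the independence of descriptions from HOL using general models. Backes [3] studies HOL with if-then-else, description and choice. The countermodel in Thm. 3 is a standard logical-relations model in this tradition.

The Coq library [5] splits functional choice into relational and unique choice, and derives systems of representatives from stronger principles. We study how much can be recovered in the opposite direction. Our scheme Sel is the specification of the operator `choose` in the Mathematical Components library [9], where it is defined from a choice structure. The inclusion (QCod) has been studied in constructive type theory in [4], and choice operators for DHOL in [11].

**Overview.** Sect. 2 fixes the logics, and Sect. 3 reduces the lifting principles to HOL. We prove the lower bound in Sect. 4, construct models in Sect. 5, and show in Sect. 6 that there are no others. Sects. 7 and 8 give the two applications. The inductions over DHOL derivations are in the appendices.

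## 2 Preliminaries: HOL and DHOL

**HOL** is classical, extensional simple type theory with non-empty types. It has no axiom of infinity, description or choice. A *general model* $H$ has $H_{\mathsf{bool}}=\{\mathsf{true},\mathsf{false}\}$, interprets $\sigma\to\tau$ by a set of functions $H_\sigma\to H_\tau$, interprets $=$ as equality, and gives every term a value. HOL is sound and complete for general models [7, 2].

Every simple type has the form $\sigma_1\to\dots\to\sigma_n\to a$, where the *target* $a$ is a base type or $\mathsf{bool}$. A *predicate type* is one with target $\mathsf{bool}$.

A set or relation is **internal** if its characteristic function belongs to $H$, and we identify the two. Anything defined by a HOL formula with parameters is internal. We write $\{y\}$ for $\lambda z.\,z=y$, and $E[x]$ and $E[S]$ for images under a relation $E$.

A function with an internal graph $G$ need not belong to $H$. It does if its values have predicate type, because it is then $\lambda\vec x,\vec z.\,\exists p.\ G\,\vec x\,p\wedge p\,\vec z$.

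We use the following schemes. A name without a subscript denotes all instances.

| Name | Statement |
|---|---|
| $\mathrm{Rep}_\sigma$ | $\forall r.\ \mathrm{EqRel}(r)\Rightarrow\exists g{:}\sigma\to\sigma.\ \forall x,y.\ r\,(g\,x)\,x\wedge(r\,x\,y\Rightarrow g\,x=g\,y)$ |
| $\mathrm{Cond}_\sigma$ | $\exists c{:}\mathsf{bool}\to\sigma\to\sigma\to\sigma.\ \forall x,y.\ c\ \mathsf{true}\ x\,y=x\wedge c\ \mathsf{false}\ x\,y=y$ |
| $\mathrm{Sel}_\sigma$ | $\exists s{:}(\sigma\to\mathsf{bool})\to\sigma\to\sigma.\ \forall P,y,z.\ P\,y\wedge P\,z\Rightarrow P\,(s\,P\,y)\wedge s\,P\,y=s\,P\,z$ |
| $\mathrm{Desc}_\sigma$ | $\exists d{:}(\sigma\to\mathsf{bool})\to\sigma.\ \forall y.\ d\,\{y\}=y$ |
| $\mathrm{AC}_\sigma$ | $\exists\varepsilon{:}(\sigma\to\mathsf{bool})\to\sigma.\ \forall P,y.\ P\,y\Rightarrow P\,(\varepsilon\,P)$ |
| $\mathrm{RelAC}_{\sigma,\tau}$ | every relation between $\sigma$ and $\tau$ contains a functional relation with the same domain |

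A *selector* $s$ thus returns a canonical element of $P$, but only after it has been given some element of $P$. Clearly AC implies all the other schemes.

**DHOL** [12] has the following grammar over a simple theory:

$$A,B::=a\mid\mathsf{bool}\mid\Pi x{:}A.\,B\mid A|_p\mid A/r,\qquad s,t::=c\mid x\mid\lambda x{:}A.\,t\mid s\,t\mid s=_At\mid s\Rightarrow t.$$

Contexts contain variables and assumptions $\triangleright F$. Variables and constants have their declared types up to $\equiv$, and functions and equations are typed as usual. In $F\Rightarrow G$, we may assume $F$ when typing $G$. Type equality is generated by congruence and by antisymmetry of subtyping, where $A\prec:B$ means $x{:}A\vdash x:B$.

Validity has rules for axioms, assumptions, implication, reflexivity, symmetry, $\beta$, $\eta$, congruence of abstraction and application, transport along $=_{\mathsf{bool}}$, and Boolean case analysis. The remaining rules are these.

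- $A|_p$ is a type if $p:A\to\mathsf{bool}$. We have $t:A|_p$ iff $t:A$ and $p\,t$. From $s=_At$ and $p\,s$ we infer $s=_{A|_p}t$.
- $A/r$ is a type if $r$ is provably an equivalence relation on $A$. From $t:A$ we infer $t:A/r$. For $s,t:A$, we have $(s=_{A/r}t)=_{\mathsf{bool}}r\,s\,t$.
- (QE) Suppose $s:A/r$. Suppose that $t:B$ for $x{:}A$ with $x=_{A/r}s$, and that $t=_Bt[x/x']$ for any two such variables $x,x'$. Then $t[x/s]:B$.

The judgments of [12, Fig. 1] presuppose well-formedness, which the printed rules do not always enforce. We make it explicit by three **conventions**.

1. All contexts and types occurring in a rule instance are well-formed.
2. Congruence of abstraction requires both bodies to have the stated type.
3. In (QE), $x$ is not free in $B$.

We do not assume (∗∗). From now on, $\vdash$ refers to this calculus and $\vdash_{\mathrm{HOL}}$ to HOL. The usual rules for connectives and quantifiers are derivable. Over a simple theory, every HOL derivation gives a DHOL derivation, since every simple type has a closed term.

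The **semantics** of DHOL in a general model $H$ is that of the translation in [12], with equality as the relation on base types. The erasure $\overline A$ drops refinements, quotients and dependencies. An environment $\rho$ gives each term a value $t^\rho$ and each type a relation $A^\rho$ on $H_{\overline A}$:

$$\begin{aligned}
a^\rho(u,v),\ \mathsf{bool}^\rho(u,v)&\iff u=v,\\
(\Pi x{:}A.\,B)^\rho(f,g)&\iff B^{\rho,u}(f\,u,g\,v)\text{ whenever }A^\rho(u,v),\\
(A|_p)^\rho(u,v)&\iff A^\rho(u,v)\wedge p^\rho u\wedge p^\rho v,\\
(A/r)^\rho(u,v)&\iff r^\rho u\,v\wedge A^\rho(u,u)\wedge A^\rho(v,v).
\end{aligned}$$

Terms are evaluated as in HOL, except that $s=_At$ has the value $A^\rho(s^\rho,t^\rho)$. All these relations are internal. On simple types they are equality, so HOL formulas keep their meaning. A quantifier over $A$ ranges over $\mathrm{dom}\,A^\rho=\{u: A^\rho(u,u)\}$.

For a context $\Gamma$, write $\rho\approx\rho'$ if $A^\rho(\rho x,\rho'x)$ for all $x{:}A$ in $\Gamma$ and both environments satisfy the assumptions. We abbreviate "partial equivalence relation" to PER.

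**Lemma 1 (PER Semantics).** *Let $H$ be a general model of a simple theory. For every derivable judgment in a context $\Gamma$, the relation $\approx$ is a PER, and the following hold for all $\rho\approx\rho'$.*

| Judgment | Invariant |
|---|---|
| $A\ \mathsf{tp}$ | $A^\rho$ is a PER and $A^\rho=A^{\rho'}$ |
| $A\equiv B$ | $\overline A=\overline B$ and $A^\rho=B^\rho$ |
| $t:A$ | $A^\rho(t^\rho,t^{\rho'})$ |
| $F$ | $F^\rho=\mathsf{true}$ |

This is the part of the completeness theorem of [12] that we need. Appendix A proves it for our conventions. It does not extend to (∗∗): if $\top$ is the total relation, the identity lies in $\mathsf{bool}/\top\to\mathsf{bool}/\top$ but in no quotient of $\mathsf{bool}/\top\to\mathsf{bool}$. This is a further reason to study the lifting principles, which allow the representative to change.

## 3 Lifting

**Definition 1 (Lifting Principles).** The schemes Repr and $\mathrm{Lift}_n$ assert the following in every context in which the types are well-formed. Here $\vec x$ stands for $x_1{:}A_1,\dots,x_n{:}A_n$, and $B$ and $r$ may depend on $\vec x$.

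$$\exists g{:}B/r\to B.\ \forall x{:}B/r.\ g\,x=_{B/r}x \tag{Repr}$$

$$\forall f{:}(\Pi\vec x.\,B/r).\ \exists g{:}(\Pi\vec x.\,B).\ \forall\vec x.\ g\,\vec x=_{B/r}f\,\vec x \tag{Lift$_n$}$$

Repr and $\mathrm{Lift}_1$ are the two statements of [12], with the equations between functions written pointwise.

**Theorem 1 (Simply Typed Consequences).** *Let $T$ be a simple theory and $F$ a HOL sentence.*

1. *$T+\mathrm{Repr}\vdash F$ iff $T+\mathrm{Lift}_1\vdash F$ iff $T+\mathrm{Rep}\vdash_{\mathrm{HOL}}F$.*
2. *For $n\ge2$: $T+\mathrm{Lift}_n\vdash F$ iff $T+\mathrm{Sel}\vdash_{\mathrm{HOL}}F$.*

*Proof.* We first derive the HOL schemes in DHOL. Applying $\mathrm{Lift}_1$ to the identity of $B/r$ gives Repr. If $g$ witnesses Repr for $\sigma/r$, then $\lambda x{:}\sigma.\,g\,x$ witnesses $\mathrm{Rep}_\sigma$ for $r$.

For $\mathrm{Sel}_\sigma$, let $P:\sigma\to\mathsf{bool}$ and put

$$r_P:=\lambda y,z.\ y=z\vee(P\,y\wedge P\,z),\qquad Q_P:=\sigma/r_P.$$

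Apply $\mathrm{Lift}_2$ to $\lambda P.\,\lambda y{:}Q_P.\,y$. For $n>2$, add dummy Boolean arguments. We obtain $g:\Pi P.\,\Pi y{:}Q_P.\,\sigma$ with $g\,P\,y=_{Q_P}y$. Let $s:=\lambda P.\,\lambda y{:}\sigma.\,g\,P\,y$. If $P\,y$ and $P\,z$, then $y=_{Q_P}z$, so $s\,P\,y=_\sigma s\,P\,z$ by congruence. Moreover, $r_P\,(s\,P\,y)\,y$ gives $P\,(s\,P\,y)$.

For the converses, we extend the induction of Lem. 1 by a case for $\mathrm{Lift}_n$. The completeness of HOL then gives the claims. Fix $\rho\approx\rho$ and $f\in\mathrm{dom}(\Pi\vec x.\,B/r)^\rho$.

Let $n=1$ and $H\models\mathrm{Rep}$. Let $h\in H$ choose representatives for the reflexive closure of $A_1^\rho$, and put $g:=f\circ h$. If $A_1^\rho(u,v)$, then $g\,u=g\,v$. Also $A_1^\rho(u,h\,u)$, so $(B/r)^{\rho,u}(f\,u,g\,u)$. In particular $g\,u\in\mathrm{dom}\,B^{\rho,u}$. Thus $g$ is the required lifting.

Let $n$ be arbitrary and $H\models\mathrm{Sel}$. With a selector $s$ for $\overline B$, put

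$$g\,\vec u:=s\ \big(\lambda z.\,(B/r)^{\rho,\vec u}(z,f\,\vec u)\big)\ (f\,\vec u).$$

This function belongs to $H$. Related argument tuples give the same class, and their values under $f$ lie in it. So $g$ sends them to the same member of that class, and this member lies in $\mathrm{dom}\,B^{\rho,\vec u}$. ∎

The first part makes it natural to expect that Repr implies $\mathrm{Lift}_1$. It does not.

**Theorem 2 (Representatives Do Not Suffice).** *Over the theory with one base type and one constant of that type, Repr does not imply $\mathrm{Lift}_1$.*

*Proof.* Appendix B adds an adjacency relation to the PERs and constructs a countermodel with three individuals. ∎

The effect of the second argument has a short description.

**Theorem 3 (The Second Argument).** *In HOL, Sel is equivalent to $\mathrm{Rep}+\mathrm{Cond}$. The scheme Rep does not imply Cond, even over the Peano axioms.*

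*Proof.* Assume Sel. Then $\lambda x.\,s\,(r\,x)\,x$ witnesses Rep. Let $u,v$ be the two projections of type $\sigma\to\sigma\to\sigma$, and let $s$ be a selector for that type. If $s\,\{u,v\}\,v=u$, then

$$c:=\lambda b.\ s\,(\lambda z.\,z=v\vee(b\wedge z=u))\,v$$

witnesses $\mathrm{Cond}_\sigma$. Otherwise $s\,\{u,v\}\,u=v$, and we exchange $u$ with $v$ and $b$ with $\neg b$.

Assume $\mathrm{Rep}+\mathrm{Cond}$. If $\sigma$ has only one element, $\mathrm{Sel}_\sigma$ is trivial. Otherwise fix $u\ne v$ in $\sigma$ and define an injective pairing into $\mathsf{bool}\to\sigma\to\sigma$ by

$$\langle P,y\rangle:=\lambda b,x.\ \text{if }b\text{ then }y\text{ else }(\text{if }P\,x\text{ then }u\text{ else }v).$$

Consider the equivalence relation that identifies $\langle P,y\rangle$ with $\langle P,z\rangle$ when $P\,y$ and $P\,z$, and is equality otherwise. If $g$ chooses its representatives, then $\lambda P,y.\ g\,\langle P,y\rangle\ \mathsf{true}\ u$ is a selector.

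For the last claim, interpret the base type by $\mathbb N$. Let $\sim$ be the total relation on predicate types and equality on all other types. Let $H_{\sigma\to\tau}$ consist of the functions preserving $\sim$. Then $\sim$ is a reflexive logical relation that is respected by $=$ and $\Rightarrow$, so $H$ is a general model. It contains all predicates and all functions $H_\sigma\to H_\sigma$, so it satisfies the Peano axioms and Rep. Every function from $\mathsf{bool}$ to a non-predicate type is constant, so Cond fails. ∎

## 4 Deriving Descriptions

Throughout this section, $H$ is a general model of Sel with any number of base types. We write $s$ for a selector at any type.

**Lemma 2 (Relational Choice).** *$H$ satisfies RelAC, and $\mathrm{Desc}_\sigma$ implies $\mathrm{AC}_\sigma$ in $H$. If $G(\vec x,p)$ is internal and $p$ has predicate type, then some $h\in H$ satisfies $G(\vec x,h\,\vec x)$ whenever $\exists p.\,G(\vec x,p)$.*

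*Proof.* For non-empty $P$, let $m(P)$ be the common value of $s\,P\,y$ for $y\in P$. The graph of $m$ is internal. Applying $m$ to the fibres of a relation gives RelAC. It also gives $h$, because a function with an internal graph and values of predicate type belongs to $H$. If $d$ witnesses $\mathrm{Desc}_\sigma$, then $\lambda P.\,d\,(\lambda z.\,\exists y.\ P\,y\wedge s\,P\,y=z)$ witnesses $\mathrm{AC}_\sigma$. ∎

So only description separates Sel from AC. We measure how much of it is available.

**Definition 2 (Small Sets, Tracked Relations).** Let $D_\sigma:=(\sigma\to\mathsf{bool})\to\sigma$. For $d\in H_{D_\sigma}$, put $\mathrm{Fix}(d):=\{y: d\,\{y\}=y\}$.

- An internal set $S\subseteq H_\sigma$ is **small** if $S\subseteq\mathrm{Fix}(d)$ for some $d$.
- An internal relation $E\subseteq H_\sigma\times H_\tau$ is **tracked** by $F\in H_{\sigma\to D_\tau}$ if $E[x]\subseteq\mathrm{Fix}(F\,x)$ for all $x$.

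Thus $\mathrm{Desc}_\sigma$ says that $H_\sigma$ is small. Singletons are small, and so is $H_\pi$ for every predicate type $\pi$. Both notions pass to internal subsets.

**Lemma 3 (Closure Properties).**

1. *If $G\in H_{\sigma\to\pi_1\to\dots\to\pi_k\to\tau}$ with $k\ge0$ and predicate types $\pi_i$, then the set of all pairs $(x,G\,x\,\vec p)$ is tracked.*
2. *Tracked relations are closed under composition and finite unions.*
3. *$S$ is small iff $H_\sigma\times S$ is tracked. Small sets are closed under finite unions and under images along tracked relations.*

*Proof.* (1) By Lem. 2, choose $p_1,\dots,p_k$ successively as functions $h_i\,x\,Y$, so that $G\,x\,\vec p\in Y$ whenever this is possible. Then $\lambda x,Y.\ G\,x\,(h_1\,x\,Y)\cdots(h_k\,x\,Y)$ tracks the relation.

(2) Given trackers $F_1,F_2$, apply (1) to $\lambda x,p,q.\ F_2\,(F_1\,x\,p)\,q$ for the composition. For the union, apply it to $\lambda x,b,p.\ \text{if }b\text{ then }F_1\,x\,p\text{ else }F_2\,x\,p$, which exists by Thm. 3.

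(3) The first claim holds because $H_\sigma$ is non-empty. The others follow from it and (2). ∎

The next lemma says that, of any two elements, one can be obtained from the other.

**Lemma 4 (Comparison).** *If $\sigma$ and $\tau$ have the same target, or $\tau$ is a predicate type, then there are tracked relations $E_1\subseteq H_\sigma\times H_\tau$ and $E_2\subseteq H_\tau\times H_\sigma$ such that, for all $x$ and $y$, we have $(x,y)\in E_1$ or $(y,x)\in E_2$.*

*Proof.* If $\tau$ is a predicate type, take $E_1=H_\sigma\times H_\tau$ and $E_2=\emptyset$.

Otherwise write $\sigma=\vec\sigma\to a$ and $\tau=\vec\tau\to a$. Adding dummy arguments gives embeddings $i,j$ of $\sigma,\tau$ into $\vec\sigma\to\vec\tau\to a$. They have left inverses $i',j'\in H$ because types are non-empty. Let $E_1$ consist of all pairs $(x,\,j'(s\,P\,(i\,x)))$, and $E_2$ of all pairs $(y,\,i'(s\,P\,(j\,y)))$. Both are tracked by Lem. 3(1).

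Given $x$ and $y$, take $P=\{i\,x,j\,y\}$. Then $s\,P\,(i\,x)=s\,P\,(j\,y)\in P$. If this element is $j\,y$, then $(x,y)\in E_1$. If it is $i\,x$, then $(y,x)\in E_2$. ∎

We now compare elements with the trackers that act on them.

**Lemma 5 (Largest Tracked Relation).** *Let $K:=H_{D_\sigma}$. There is a tracked $U\subseteq K\times H_\sigma$ such that, for every tracked $E\subseteq K\times H_\sigma$, the set $\{d\in K: E[d]\not\subseteq U[d]\}$ is small.*

*Proof.* The trackers of such relations have type $D_\sigma\to D_\sigma$. Apply Lem. 4 to the types $D_\sigma$ and $D_\sigma\to D_\sigma$, and put

$$U:=\{(d,\ \Phi\,d\,P): (d,\Phi)\in E_1,\ P\in H_{\sigma\to\mathsf{bool}}\}.$$

If $F_1$ tracks $E_1$, then Lem. 3(1) applied to $\lambda d,Q,P.\ F_1\,d\,Q\,d\,P$ shows that $U$ is tracked.

Let $\Phi$ track $E$. If $(d,\Phi)\in E_1$, then $E[d]\subseteq U[d]$. All other $d$ belong to $E_2[\Phi]$, which is small by Lem. 3(3). ∎

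**Theorem 4 (Fixed Points).** *For every tracked $E\subseteq H_{D_\sigma}\times H_\sigma$, there is an $e$ with $E[e]\subseteq\mathrm{Fix}(e)$.*

*Proof.* Let $F$ track $U$. The relation $E':=\{(d,y):(F\,d,y)\in E\}$ is tracked. If $E'[d]\subseteq U[d]$ for some $d$, then $e:=F\,d$ works:

$$E[e]=E'[d]\subseteq U[d]\subseteq\mathrm{Fix}(e).$$

Otherwise $H_{D_\sigma}$ is small by Lem. 5. Then so is $H_\sigma$, which is its image under $d\mapsto d\,\emptyset$. Take $e$ with $\mathrm{Fix}(e)=H_\sigma$. ∎

**Corollary 1 (Generated Sets).** *Consider finitely many operations in $H$ with result type $\sigma$. Suppose that each argument type is $\sigma$ or satisfies Desc. Then every small $S\subseteq H_\sigma$ is contained in a small set that is closed under the operations.*

*Proof.* Let $E[d]$ consist of $S$ and all values of the operations on tuples whose arguments of type $\sigma$ lie in $\mathrm{Fix}(d)$. Such an argument has the form $d\,P$. Every other argument has the form $d'\,P$ for a fixed description operator $d'$. So $E$ is tracked by Lem. 3, and $\mathrm{Fix}(e)$ from Thm. 4 is the required set. ∎

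*Example 1 (Numbers and Lists).* Declare $\mathsf{nat}$ with $\mathsf{zero}$, $\mathsf{succ}$ and the induction axiom. In every model of Sel, some small set contains $\mathsf{zero}$ and is closed under $\mathsf{succ}$. By induction it contains every number. By Lem. 2, completeness and Thm. 1, $\mathrm{Lift}_2$ proves $\mathrm{AC}_{\mathsf{nat}}$. No recursion operator is needed. In contrast, $\mathrm{Lift}_1$ does not even prove $\mathrm{Cond}_{\mathsf{nat}}$.

Likewise, for lists with $\mathsf{nil}$, $\mathsf{cons}:\mathsf{obj}\to\mathsf{list}\to\mathsf{list}$ and induction, $\mathrm{Lift}_2$ proves $\mathrm{Desc}_{\mathsf{obj}}\Rightarrow\mathrm{AC}_{\mathsf{list}}$.

## 5 Staged Models

From now on there is a single base type $\iota$. In this section, $H$ is any general model. We carry out Park's construction [10] inside $H$.

A **scale** is an internal family $\mathcal C$ of subsets of $H_\iota$ that covers $H_\iota$ and in which every non-empty internal subfamily has a least member under inclusion. In particular, $\mathcal C$ is a chain, so the union of two members is their maximum. We write $0$ for its least member.

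Since $H$ may lack some functions that we need, we code functions by their graphs. Put $\iota^\sharp=\iota$, $\mathsf{bool}^\sharp=\mathsf{bool}$ and $(\sigma\to\tau)^\sharp=\sigma^\sharp\to\tau^\sharp\to\mathsf{bool}$.

**Definition 3 (Staged Model).** We define the domains $R_\sigma$ of $H[\mathcal C]$, together with a *stage* $|x|\in\mathcal C$ and a *code* $x^\sharp\in H_{\sigma^\sharp}$ for each $x\in R_\sigma$.

- $R_\iota=H_\iota$ and $R_{\mathsf{bool}}=H_{\mathsf{bool}}$, with $x^\sharp=x$. The stage of an individual is the least member of $\mathcal C$ containing it. Truth values have stage $0$.
- A *bound* of a function $f:R_\sigma\to R_\tau$ is a $C\in\mathcal C$ with $|f\,x|\subseteq C\cup|x|$ for all $x$. The domain $R_{\sigma\to\tau}$ consists of the bounded functions for which $f^\sharp:=\{(x^\sharp,(f\,x)^\sharp):x\in R_\sigma\}$ is internal. The stage $|f|$ is the least bound.

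By induction on types, coding is injective, and the set of codes, application and the stage relation are definable in $H$. In particular, the bounds of $f$ form an internal family, so $|f|$ exists. We have

$$|f\,x|\subseteq|f|\cup|x|, \tag{1}$$

and all elements of predicate types have stage $0$.

The *relational types* are $\iota$ and the types $\sigma_1\to\dots\to\sigma_n\to\mathsf{bool}$ with $n\ge0$ and all $\sigma_i$ relational.

**Lemma 6 (Staged Models).**

1. *Let $\varphi:R_{\sigma_1}\times\dots\times R_{\sigma_n}\to R_\tau$ have an internal graph on codes. If $C\in\mathcal C$ and $|\varphi(\vec x)|\subseteq C\cup|x_1|\cup\dots\cup|x_n|$ for all $\vec x$, then the curried form of $\varphi$ belongs to $H[\mathcal C]$ and has stage at most $C$.*
2. *$H[\mathcal C]$ is a general model, and $R_\sigma=H_\sigma$ for relational $\sigma$.*
3. *If $H\models\mathrm{RelAC}$, then $H[\mathcal C]\models\mathrm{Sel}$. In that case $H[\mathcal C]$ satisfies AC if $H_\iota\in\mathcal C$, and refutes $\mathrm{Desc}_\iota$ otherwise.*

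*Proof.* (1) We use induction on $n$. For fixed $x_1$, the curried form of $\varphi(x_1,\cdot)$ has stage at most $C\cup|x_1|$, and its code is definable from $x_1^\sharp$.

(2) Part (1) applies to equality, to implication and to $(x,y)\mapsto x$. By inequality (1), it also applies to $(f,g,x)\mapsto f\,x\,(g\,x)$. So every term has a value, by combinatory abstraction.

Call $\sigma$ *settled* if $R_\sigma=H_\sigma$ and the map $x\mapsto x^\sharp$ has an internal graph. The types $\iota$ and $\mathsf{bool}$ are settled. If $\sigma$ and $\tau$ are settled, then $R_{\sigma\to\tau}$ is the set of bounded functions $H_\sigma\to H_\tau$ with an internal graph. If this set is $H_{\sigma\to\tau}$, then $\sigma\to\tau$ is settled too. This is the case when $\tau$ is a predicate type. Hence all relational types are settled.

(3) Apply RelAC to codes to choose, in each non-empty $P\in R_{\sigma\to\mathsf{bool}}$, an element $m(P)$ of least stage. Put $s(P,y):=m(P)$ if $y\in P$, and $s(P,y):=y$ otherwise. Then $|s(P,y)|\subseteq|y|$, so part (1) gives a selector.

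If $H_\iota\in\mathcal C$, every function is bounded, so $m$ gives a choice function. Conversely, if $d$ witnesses $\mathrm{Desc}_\iota$, then $|y|=|d\,\{y\}|\subseteq|d|$ for every $y$. So $|d|=H_\iota$. ∎

*Example 2 (Lifting without Description).* Let $H$ be the full model over $\mathbb N$, and let $\mathcal C$ consist of the sets $\{0,\dots,n\}$. A function $f:\mathbb N\to\mathbb N$ belongs to $H[\mathcal C]$ iff there is a $c$ with $f(n)\le\max(c,n)$ for all $n$. By Lem. 6 and Thm. 1, no $\mathrm{Lift}_n$ implies $\mathrm{Desc}_\iota$. The successor function is missing from this model, as Ex. 1 requires.

## 6 Classifying the Models

The scheme Sel mentions no order and no stages. Nevertheless, both can be recovered from it.

**Theorem 5 (Classification).** *A general model $H$ with one base type satisfies Sel iff it satisfies RelAC and has the same domains as $H[\mathcal C]$ for some scale $\mathcal C$.*

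*Proof.* One direction is Lem. 6(3). For the other, let $H\models\mathrm{Sel}$. Then RelAC holds by Lem. 2. Write $K:=H_{D_\iota}$. We use Lem. 3 freely.

*Step 1: The scale.* We construct an internal assignment $d\mapsto C(d)\subseteq H_\iota$, for $d\in K$, with four properties.

- (i) The relation $\{(d,y):y\in C(d)\}$ is tracked.
- (ii) $\mathrm{Fix}(d)\subseteq C(d)$ for all $d$.
- (iii) $\mathcal C:=\{C(d):d\in K\}$ is a scale.
- (iv) For every tracked $E\subseteq K\times H_\iota$, there is a $C_0\in\mathcal C$ with $E[d]\subseteq C(d)\cup C_0$ for all $d$.

If $H_\iota$ is small, take $C(d):=H_\iota$. Otherwise $K$ is not small, as in the proof of Thm. 4. Take $U$ from Lem. 5 and a selector $s$ for $D_\iota$, and put

$$Z:=\{d\in K:\ \mathrm{Fix}(d)\subseteq U[d]\ \text{ and }\ U[s\,P\,d]\subseteq U[d]\text{ for all }P\}.$$

The relations $\{(d,y):y\in\mathrm{Fix}(d)\}$ and $\{(d,y):\exists P.\ y\in U[s\,P\,d]\}$ are tracked. So $K\setminus Z$ is small by Lem. 5. We claim:

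$$\text{every small }S\subseteq H_\iota\text{ is contained in }U[d]\text{ for some }d\in Z. \tag{2}$$

Indeed, $K\times S$ is tracked. So the $d$ with $S\not\subseteq U[d]$ or $d\notin Z$ form a small set, which cannot be all of $K$.

The set $\bigcup_{d\notin Z}\mathrm{Fix}(d)$ is a tracked image of a small set. By (2), it lies in $U[d_*]$ for some $d_*\in Z$. Define

$$C(d):=U[d]\ \text{ for }d\in Z,\qquad C(d):=U[d_*]\ \text{ for }d\notin Z.$$

Property (ii) holds by construction. Property (i) holds because the relation is contained in $U\cup(K\times U[d_*])$ and $U[d_*]$ is small.

For (iii), applying (2) to singletons shows that $\mathcal C$ covers $H_\iota$. Let $\mathcal D\subseteq\mathcal C$ be internal and non-empty. Then $P:=\{d\in Z:U[d]\in\mathcal D\}$ is non-empty. The element $m=s\,P\,d$ lies in $P$ and is the same for all $d\in P$. By the definition of $Z$, we have $U[m]\subseteq U[d]$ for all $d\in P$. So $U[m]$ is the least member of $\mathcal D$.

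For (iv), the set $X$ of those $d$ with $d\notin Z$ or $E[d]\not\subseteq U[d]$ is small. Hence $E[X]$ is small, and (2) gives a $C_0$ containing it.

*Step 2: The domains.* We prove three statements by induction on $\sigma$.

- (a) $\sigma$ is settled, in the sense of the proof of Lem. 6. In particular, stages on $H_\sigma$ are definable.
- (b) $\mathrm{Down}_\sigma:=\{(d,x)\in K\times H_\sigma:|x|\subseteq C(d)\}$ is tracked.
- (c) $\mathrm{Up}_\sigma:=\{(x,y)\in H_\sigma\times H_\iota:y\in|x|\}$ is tracked.

Given (a), statement (c) is equivalent to:

- (c′) There is a $u\in H_{\sigma\to D_\iota}$ with $|x|\subseteq C(u\,x)$ for all $x$.

Indeed, a tracker of $\mathrm{Up}_\sigma$ is such a $u$ by (ii). Conversely, composing $u$ with the relation in (i) gives (c).

For $\iota$, statement (b) is (i), and $u:=\lambda x,P.\,x$ satisfies (c′) by (ii). For $\mathsf{bool}$, statement (b) holds because $H_{\mathsf{bool}}$ is small, and any $u$ satisfies (c′).

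Now assume the three statements for $\sigma$ and $\tau$.

*Every bounded function with an internal graph belongs to $H$.* Let $V$ track $\mathrm{Down}_\tau$, and let $u$ satisfy (c′) for $\sigma$. Using Cond, define for $d\in K$ and $G\in H_{\sigma\to\tau\to\mathsf{bool}}$

$$W\,d\,G:=\lambda x.\ \text{if }\big(\forall y.\ G\,x\,y\Rightarrow|y|\subseteq C(d)\big)\text{ then }V\,d\,(G\,x)\text{ else }V\,(u\,x)\,(G\,x).$$

Suppose that $G$ is the graph of a function $g$ with bound $C(d)$, so that $G\,x=\{g\,x\}$. In the first branch, $|g\,x|\subseteq C(d)$. In the second, $|g\,x|\subseteq|x|\subseteq C(u\,x)$ because $\mathcal C$ is a chain. In both branches $V$ returns $g\,x$. Hence

$$g=W\,d\,G\in H_{\sigma\to\tau}. \tag{3}$$

*Every function in $H$ has a bound, uniformly.* We find $u'\in H$ such that $C(u'f)$ bounds $f$ for all $f\in H_{\sigma\to\tau}$. If $\tau$ is a predicate type, any $u'$ works.

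Otherwise $\sigma\to\tau$ has target $\iota$. As there is only one base type, Lem. 4 applies to $\sigma\to\tau$ and $\sigma$. It gives tracked relations such that $(f,x)\in E_1$ or $(x,f)\in E_2$ for all $f,x$. Let $F_1,F_2$ track them. The relations

$$\{(f,\ f\,x):(f,x)\in E_1\}\qquad\text{and}\qquad\{(x,\ f\,x):(x,f)\in E_2\}$$

are tracked, by Lem. 3(1) for $\lambda f,p.\ f\,(F_1\,f\,p)$ and $\lambda x,p.\ F_2\,x\,p\,x$. Composing with $\mathrm{Up}_\tau$ and $\mathrm{Down}_\sigma$ shows that the following are tracked as well:

$$\begin{aligned}
M&:=\{(f,y):\exists x.\ (f,x)\in E_1\wedge y\in|f\,x|\},\\
N&:=\{(d,y):\exists x,f.\ |x|\subseteq C(d)\wedge(x,f)\in E_2\wedge y\in|f\,x|\}.
\end{aligned}$$

By (iv), there is a $C_0$ with $N[d]\subseteq C(d)\cup C_0$ for all $d$.

Consider any $f$ and $x$. If $(f,x)\in E_1$, then $|f\,x|\subseteq M[f]$. Otherwise $(x,f)\in E_2$, and choosing $d$ with $C(d)=|x|$ gives $|f\,x|\subseteq N[d]\subseteq|x|\cup C_0$. In either case,

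$$|f\,x|\subseteq M[f]\cup C_0\cup|x|.$$

The set $C_0$ is small by (i), so some $u'$ tracks $M\cup(H_{\sigma\to\tau}\times C_0)$. By (ii), $M[f]\cup C_0\subseteq C(u'f)$. Thus $C(u'f)$ bounds $f$.

The two inclusions give $R_{\sigma\to\tau}=H_{\sigma\to\tau}$, and hence (a). Statement (b) follows from (3) and Lem. 3(1), since $G$ has predicate type. Finally, $u'$ satisfies (c′). ∎

## 7 Application to Algebraic Theories

A formula is *relational* if it is built by connectives and quantifiers over relational types from atoms $X\,t_1\cdots t_n$ and $t_1=t_2$. Here $X$ and the $t_i$ are variables or constants of relational type, or first-order terms. Induction axioms and the completeness of an ordered field are examples. The truth of such a formula depends only on the relational domains and the constants.

A simple theory with one base type is **algebraic** if it has finitely many constants, each an operation $\iota\to\dots\to\iota$ or of relational type, and all its axioms are relational.

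Let FG be the relational sentence saying that some finite set generates $\iota$ under the operations. Here a set is finite if it belongs to every family that contains $\emptyset$ and is closed under adding one element.

**Theorem 6 (Finite Generation).** *Let $T$ be algebraic and $F$ a relational sentence. Then*

$$T+\mathrm{Lift}_2+\neg\mathrm{AC}_\iota\vdash F\qquad\text{iff}\qquad T+\mathrm{AC}+\neg\mathrm{FG}\vdash_{\mathrm{HOL}}F.$$

*In particular, $T+\mathrm{Lift}_2\vdash\mathrm{AC}_\iota$ iff $T+\mathrm{AC}\vdash_{\mathrm{HOL}}\mathrm{FG}$.*

*Proof.* By Thm. 1 and completeness, it suffices to convert models in both directions without changing the truth of relational sentences.

Let $H\models T+\mathrm{Sel}+\neg\mathrm{AC}_\iota$. Smallness is definable and preserved by adding an element, so all finite sets are small. If FG held, $H_\iota$ would be small by Cor. 1, and $\mathrm{AC}_\iota$ would hold by Lem. 2. So FG fails. By Lem. 6, the model $H[\{H_\iota\}]$ contains the constants and satisfies $T+\mathrm{AC}+\neg\mathrm{FG}$.

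Conversely, let $H\models T+\mathrm{AC}+\neg\mathrm{FG}$. We argue inside $H$ and well-order $H_\iota$. Let $X$ be the least initial segment, possibly all of $H_\iota$, such that $X\cup Y$ generates $H_\iota$ for some finite $Y$. Fix such a $Y$. The set $X$ is non-empty because FG fails. It has no greatest element, since we could move that element into $Y$.

For $x\in X$, let $C_x$ be the subalgebra generated by $Y\cup\{y:y<x\}$. Each $C_x$ is proper by the minimality of $X$. Their union contains $X\cup Y$ and is closed under the finitary operations, so it is $H_\iota$. Thus the $C_x$ form a scale $\mathcal C$ with $H_\iota\notin\mathcal C$.

Every operation $o$ satisfies $|o\,\vec x|\subseteq0\cup|x_1|\cup\dots\cup|x_k|$, because the stages are subalgebras. By Lem. 6, $H[\mathcal C]\models T+\mathrm{Sel}+\neg\mathrm{AC}_\iota$.

For the last claim, take $F=\mathsf{false}$. ∎

*Example 3 (Fields).* Over the theory of ordered fields without proper subfields, with all field operations as constants, $\mathrm{Lift}_2$ proves $\mathrm{AC}_\iota$. Over the theory of complete ordered fields it does not, because $\mathbb R$ is not finitely generated.

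## 8 Application to Typed Set Theory

The main application in [12] is set theory, with a base type $\mathsf{set}$ and the set-forming operations as constants. We consider the following axiomatization $\mathsf S$ of higher-order ZF. It declares $\in$ and

$$\begin{gathered}
\varnothing,\ \omega:\mathsf{set},\qquad \mathsf{union},\ \mathsf{power}:\mathsf{set}\to\mathsf{set},\qquad\mathsf{upair}:\mathsf{set}\to\mathsf{set}\to\mathsf{set},\\
\mathsf{sep}:\mathsf{set}\to(\mathsf{set}\to\mathsf{bool})\to\mathsf{set},\qquad\mathsf{repl}:\mathsf{set}\to(\mathsf{set}\to\mathsf{set})\to\mathsf{set}.
\end{gathered}$$

Its axioms are extensionality, $\in$-induction, replacement for all functional relations, and the usual specifications of these seven constants. For example, $y\in\mathsf{repl}\ a\ f$ iff $y=f\,x$ for some $x\in a$.

Call a class $C$ *closed* if it satisfies the following conditions.

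- It is transitive and contains $\omega$.
- It is closed under unordered pairs, unions and power sets.
- It contains the image of any $a\in C$ under any relation that assigns exactly one element of $C$ to each element of $a$.

A *Grothendieck universe* is a closed set. Let GU be the relational sentence that every set belongs to one.

We need a classical fact going back to Zermelo [14]: in $\mathsf S$, a closed class is either the class of all sets or some $V_\kappa$. To see this, let $\Omega$ be the class of ordinals in $C$. Transfinite induction shows $V_\alpha\in C$ for $\alpha\in\Omega$, and $\in$-induction shows $\mathrm{rank}(y)\in\Omega$ for $y\in C$. Since $\Omega$ is closed under successors, $C=\bigcup_{\alpha\in\Omega}V_\alpha$. Finally, $\Omega$ is an ordinal or the class of all ordinals.

**Theorem 7 (Universes).** *For every relational sentence $F$ whose only constant is $\in$,*

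$$\mathsf S+\mathrm{Lift}_2+\neg\mathrm{AC}_{\mathsf{set}}\vdash F\qquad\text{iff}\qquad\mathsf S+\mathrm{AC}+\mathrm{GU}\vdash_{\mathrm{HOL}}F.$$

*In particular, $\mathsf S+\mathrm{Lift}_2\vdash\mathrm{AC}_{\mathsf{set}}\vee\mathrm{GU}$. Moreover, $\mathsf S+\mathrm{Lift}_2$ fails to prove $\mathrm{AC}_{\mathsf{set}}$ iff $\mathsf S+\mathrm{AC}+\mathrm{GU}$ is consistent.*

*Proof.* Again we convert models.

Let $H\models\mathsf S+\mathrm{Sel}+\neg\mathrm{AC}_{\mathsf{set}}$. By Thm. 5 and Lem. 6(3), $H=H[\mathcal C]$ for a scale with $H_{\mathsf{set}}\notin\mathcal C$. Given a set $x$, choose $C\in\mathcal C$ that contains $x$ and includes the stages of the seven constants. We show that $C$ is closed.

By inequality (1), $C$ contains $\varnothing$ and $\omega$ and is closed under $\mathsf{upair}$, $\mathsf{union}$ and $\mathsf{power}$. If $y\in a\in C$, then

$$y=\mathsf{union}\,(\mathsf{sep}\ a\ (\lambda z.\,z=y))\in C,$$

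because predicates have stage $0$. So $C$ is transitive.

Now let an internal relation assign one element of $C$ to each element of $a\in C$. Extend it by the value $\varnothing$ outside $a$. The resulting function $f$ has bound $C$. So it belongs to $H[\mathcal C]=H$, and inequality (1) gives $\mathsf{repl}\ a\ f\in C$.

Thus $C$ is closed and is not the class of all sets. It is therefore a Grothendieck universe containing $x$, and $H\models\mathrm{GU}$.

The model $H[\{H_{\mathsf{set}}\}]$ satisfies AC and has the same relational domains as $H$. We keep all constants except $\mathsf{repl}$, which we extend to the additional functions by relational replacement. All of them belong to this model by Lem. 6(1). This gives a model of $\mathsf S+\mathrm{AC}+\mathrm{GU}$.

Conversely, let $H\models\mathsf S+\mathrm{AC}+\mathrm{GU}$. Let $\mathcal C$ consist of the Grothendieck universes, regarded as classes. They cover $H_{\mathsf{set}}$ and have the form $V_\kappa$. So they form a scale, and $H_{\mathsf{set}}\notin\mathcal C$.

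Universes are closed under $\mathsf{upair}$, $\mathsf{union}$, $\mathsf{power}$ and $\mathsf{sep}$, so these operations belong to $H[\mathcal C]$ by Lem. 6(1). For $\mathsf{repl}$, let $f\in R_{\mathsf{set}\to\mathsf{set}}$ and $C=|a|\cup|f|$. Every element of $a$ lies in $C$ by transitivity, and its image lies in $C$ by inequality (1). Hence the image of $a$ is an element of $C$, and Lem. 6(1) applies again. By Lem. 6(3), $H[\mathcal C]\models\mathsf S+\mathrm{Sel}+\neg\mathrm{AC}_{\mathsf{set}}$.

The last two claims are the cases $F=\mathrm{GU}$ and $F=\mathsf{false}$. ∎

## 9 Conclusion and Future Work

The cost of making (QCod) surjective depends on the number of arguments. Over simple theories, one argument has the same simply typed consequences as systems of representatives. A second argument adds exactly if-then-else, and further arguments add no simply typed consequences.

That small addition has a large effect. It yields choice functions on finitely generated algebras, and over one base type it leaves only the staged models. In the set theory $\mathsf S$, accepting binary lifting while denying choice commits one to a proper class of Grothendieck universes.

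Our classification uses the restriction to one base type when it compares a function with its argument. For several base types, it remains to describe how their stages interact. We also leave open the exact strength of lifting over theories with dependent base types.

## References

1. Andrews, P.B.: General models, descriptions, and choice in type theory. J. Symb. Log. 37(2), 385–394 (1972)
2. Andrews, P.B.: General models and extensionality. J. Symb. Log. 37(2), 395–397 (1972)
3. Backes, J.: Tableaux for Higher-Order Logic with If-Then-Else, Description and Choice. Master's thesis, Saarland University (2010)
4. Chapman, J., Uustalu, T., Veltri, N.: Quotienting the delay monad by weak bisimilarity. Math. Struct. Comput. Sci. 29(1) (2019)
5. The Coq standard library, modules `Logic.ChoiceFacts` and `Logic.SetoidChoice`
6. Church, A.: A formulation of the simple theory of types. J. Symb. Log. 5, 56–68 (1940)
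7. Henkin, L.: Completeness in the theory of types. J. Symb. Log. 15(2), 81–91 (1950)
8. Höfer, J.: AC without LEM. Agda formalization (2026), as described in [10]
9. The Mathematical Components library, module `choice`
10. Park, S.: Global choice without excluded middle in dependent type theory. arXiv:2610.37498 (2026)
11. Ranalter, D., Brown, C.E., Kaliszyk, C.: Experiments with choice in dependently-typed higher-order logic. In: LPAR (2024)
12. Rothgang, C., Rabe, F.: Subtyping in DHOL – Extended preprint. arXiv:2507.02855 (2025)
13. Rothgang, C., Rabe, F., Benzmüller, C.: Theorem proving in dependently-typed higher-order logic. In: CADE 29, 438–455 (2023)
14. Zermelo, E.: Über Grenzzahlen und Mengenbereiche. Fund. Math. 16, 29–47 (1930)

## A Proof of Lemma 1

We use induction on the height of derivations. Each rule preserves the well-typedness of erasures in Church's simple types [6], and evaluation commutes with substitution. By convention 1, the invariants are available for every type in a rule and for the premises of its formation rule.

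**Contexts and types.** Extending a context preserves the PER property of $\approx$, by the invariant for the new type or assumption.

For $\Pi x{:}A.\,B$, the condition $A^\rho(u,v)$ implies $(\rho,u)\approx(\rho',v)$. Hence $B^{\rho,u}=B^{\rho',v}$. Symmetry, transitivity and invariance of the function relation follow.

For $A|_p$ and $A/r$, the typing of $p$ and $r$ says that their values on $\mathrm{dom}\,A^\rho$ respect $A^\rho$ and agree at $\rho$ and $\rho'$. The relation $r^\rho$ is an equivalence on that domain. So both constructions give invariant PERs. Reflexivity of $r^\rho$ also gives $A^\rho\subseteq(A/r)^\rho$.

**Type equality.** The congruence rules are immediate. If $\Gamma,x{:}A\vdash x:B$ and $A^\rho(u,v)$, then $(\rho,u)\approx(\rho,v)$ gives $B^\rho(u,v)$. This proves the case of antisymmetry.

**Typing.** Variables satisfy the invariant by the definition of $\approx$. Constants satisfy it because their declared types are simple. Abstraction and application follow from the clause for $\Pi$.

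An equation has the same value at $\rho$ and $\rho'$ because $A^\rho=A^{\rho'}$ is a PER. For $F\Rightarrow G$, the values of $F$ agree. If they are true, the environments are related in the extended context, so the values of $G$ agree too.

The refinement rules follow from the clause for $A|_p$ and the invariance of $p$. Quotient introduction follows from $A^\rho\subseteq(A/r)^\rho$.

For (QE), put $u=s^\rho$ and $v=s^{\rho'}$. These lie in $\mathrm{dom}\,A^\rho$ and in the same class. The equality premise gives $B^\rho(t^{\rho,u},t^{\rho,v})$. The typing premise, applied to $(\rho,v)\approx(\rho',v)$, gives $B^\rho(t^{\rho,v},t^{\rho',v})$. Transitivity concludes the case.

**Validity.** Axioms are HOL formulas and keep their meaning. Assumptions hold by the definition of $\approx$. The rules for implication, Boolean transport and Boolean case analysis hold by two-valuedness.

Reflexivity follows from the typing invariant, and symmetry from the PER property. In $\beta$ and $\eta$, both sides have the same value, which the typing premise places in the domain. Congruence of application is the clause for $\Pi$.

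For congruence of abstraction, let $A^\rho(u,v)$. The equation between the bodies $t_1,t_2$ gives $B^{\rho,u}(t_1^{\rho,u},t_2^{\rho,u})$. Convention 2 gives $B^{\rho,u}(t_2^{\rho,u},t_2^{\rho,v})$, and we use transitivity.

The remaining rules for refinements and quotients follow from their clauses and the fact that $p^\rho$ respects $A^\rho$. ∎

## B Proof of Theorem 2

Let $H$ be the full model with $H_\iota=\{1,2,3\}$. We modify the semantics so that each type also carries an *adjacency* relation, which functions must preserve.

### B.1 The Model

Simultaneously with the values and PERs, we define a relation $\frown_A^{\rho\rho'}$ between $\mathrm{dom}\,A^\rho$ and $\mathrm{dom}\,A^{\rho'}$.

- On $\iota$ it is equality, and on $\mathsf{bool}$ it is total.
- On $A|_p$ it is the restriction of $\frown_A^{\rho\rho'}$.
- On $A/r$, two elements are adjacent if their classes contain elements that are adjacent in $A$.
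- For $\Pi x{:}A.\,B$, call $(f,g)$ *compatible at* $(\rho,\rho')$ if $u\frown_A^{\rho\rho'}v$ implies $f\,u\frown_B^{(\rho,u)(\rho',v)}g\,v$. The PER at $\rho$ is given by the old clause, restricted to those $f$ for which $(f,f)$ is compatible at $(\rho,\rho)$. Two members of the domains are adjacent if they are compatible.

All other clauses are unchanged. Compatibility is automatic for functions into $\mathsf{bool}$, so quantifiers still range over the domains of the PERs.

Write $\rho\frown\rho'$ if $\rho\approx\rho$, $\rho'\approx\rho'$, and the two values of each variable are adjacent. We prove Lem. 1 again, together with the following invariants for all $\rho\frown\rho'$.

1. For a type $A$, the relation $\frown_A^{\rho\rho}$ contains $A^\rho$.
2. The truth of $u\frown_A^{\rho\rho'}v$ is unchanged when $\rho$, $\rho'$, $u$ or $v$ is replaced by a PER-related object.
3. If $A\equiv B$, then $A$ and $B$ have the same adjacency.
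4. If $t:A$, then $t^\rho\frown_A^{\rho\rho'}t^{\rho'}$.

By (1) and (2), adjacency of environments contains $\approx$ and is invariant under it.

**Types.** Invariants (1) and (2) are immediate for base types, $\mathsf{bool}$, refinements and quotients. For $\Pi$-types, compatibility is invariant under the replacements in (2), by (2) for $A$ and $B$. This gives (2) and the invariance of the restricted PER. Invariant (1) follows because every member of the domain is compatible with itself.

**Type equality.** The congruence rules preserve (3). For antisymmetry, apply (4) to the judgment $x{:}A\vdash x:B$ and to its converse.

**Typing.** Invariant (4) is immediate for variables, the constant, applications, equations and implications. Refinements restrict adjacency, and quotients enlarge it, which handles their introduction rules and refinement elimination.

For an abstraction, (4) for the body gives compatibility at every pair of adjacent environments. This proves (4). Taking both environments equal gives the additional condition in the PER.

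For (QE), the adjacency of $s^\rho$ and $s^{\rho'}$ provides members $u,v$ of their classes with $u\frown_A^{\rho\rho'}v$. So $(\rho,u)\frown(\rho',v)$ in the context of the typing premise, and $t^{\rho,u}\frown_B^{\rho\rho'}t^{\rho',v}$. Here we use that $B$ does not depend on $x$. By the equality premise and (2), we may replace $u$ by $s^\rho$ and $v$ by $s^{\rho'}$.

**Validity.** The only additional obligation arises in congruence of abstraction, where both sides must be compatible with themselves. This follows from convention 2 and (4). All other arguments of Appendix A are unchanged.

### B.2 Repr Holds

Induction on types shows two facts.

- If $\overline A$ has target $\mathsf{bool}$, adjacency is total on the domains.
- If $\overline A$ has target $\iota$, then $\frown_A^{\rho\rho}$ equals $A^\rho$.

In the second fact, the quotient case uses $A^\rho\subseteq(A/r)^\rho$. For a $\Pi$-type, let $f$ and $g$ be adjacent. For each $u\in\mathrm{dom}\,A^\rho$ we have $u\frown u$, so $B^{\rho,u}(f\,u,g\,u)$ by induction. Hence $f$ and $g$ are related by the PER.

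Given $B/r$ and $\rho$, let $g$ send the members of each class of $(B/r)^\rho$ to one fixed member of that class. This function satisfies the old clause for $B/r\to B$. It is also compatible with itself. If the target is $\mathsf{bool}$, this is automatic. If the target is $\iota$, adjacent arguments lie in the same class and have the same image. So $g$ witnesses Repr.

### B.3 Unary Lifting Fails

Let $A$ be the refinement of $\iota\to\mathsf{bool}$ to the predicates with exactly two elements. Its three members are pairwise adjacent. Take $r_P$ from the proof of Thm. 1, and choose $f$ with $f\,P\in P$ for each of them.

Any two such predicates $P,P'$ share an element, which lies in the class of $f\,P$ and in the class of $f\,P'$. So $f$ is compatible with itself and belongs to the domain of $\Pi P{:}A.\ \iota/r_P$.

A lifting $g$ in the domain of $\Pi P{:}A.\ \iota$ preserves adjacency, so it is constant on the three predicates. It must also satisfy $g\,P\in P$. But $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ have no common element. Hence this instance of $\mathrm{Lift}_1$ is false in a model of all the rules and of Repr. ∎
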